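\documentclass[11pt]{article}
\usepackage{amsmath,amsthm,amssymb,fullpage}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}[theorem]{Assumption}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\tO}{\widetilde O}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\Reg}{\mathrm{Reg}}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\rad}{\mathrm{rad}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Information Acquisition with Arbitrary Signals and Hidden Effort:\\ Minimax Regret via Metric Entropy}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A principal repeatedly offers a proper scoring rule to an agent, who runs one of $K$ costly experiments and reports a belief over $d$ states. Chen, Wu, Wu and Yang (2023) obtain regret of order $T^{2/3}$ when signals are finite and the chosen experiment is observed. We keep their action-informed oracle, drop both restrictions, and show that the minimax regret is
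\[
\widetilde\Theta\bigl(T^{\max\{1/2,\ (d-1)/(d+1)\}}\bigr),
\]
whether or not effort is observed. The upper bound is a case of a theorem for convex classes of contracts, in which the cost of learning the agent's incentives is nearly linear in the metric entropy of the class. The main tool is a sketching theorem. For any convex class on a finite domain with entropy $H$ at scale $\delta$, about $H$ samples and $H$ linear measurements determine an unknown distribution to accuracy about $\delta$, uniformly over the class. The principal obtains these measurements from the agent's indifference between actions.
\end{abstract}

\section{Introduction}

A grid operator pays a forecaster for the probabilities that tomorrow will be calm, windy or stormy. The forecaster may glance at public data or run an expensive simulation. The operator cannot see which, and since both sources have real-valued output, no forecast need ever be repeated. She can only tie the payment to accuracy through a scoring rule, and adjust the rule from day to day.

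Chen et al.\ (2023) introduced this kind of online problem. Their principal starts with an \emph{action-informed oracle}, which gives one scoring rule that induces each of the agent's $K$ actions. They show that regret can be linear without the oracle. With it, they prove a bound of $\tO(K^2C_{\mathcal O}T^{2/3})$, where $C_{\mathcal O}$ is the number of signals. They leave open the optimal rate and the case of unobserved actions. For the forecaster above, $C_{\mathcal O}$ is infinite and the action is unobserved. We therefore ask:
\begin{center}
\emph{How fast can the optimal scoring rule be learned\\ when the agent's experiments are arbitrary and his choice among them is hidden?}
\end{center}

There are three difficulties. First, the cheapest rule that induces a good action depends on the belief distributions of the bad actions. Every sample from a bad action can cost constant regret, and accuracy $\delta$ takes at least $\delta^{-2}$ samples. Sampling therefore stalls at $T^{2/3}$. Second, although the agent's indifference between two actions can be located very precisely, his decision boundary lies in an infinite-dimensional space. Rounding beliefs to a grid of mesh $\delta$ leaves $\delta^{-(d-1)}$ unknowns, the square of the right number. Third, a lower bound must hold against a principal who can make such precise measurements.

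We determine the optimal exponent of $T$ for every number of states (Corollary~\ref{cor:main}):
\begin{center}
\begin{tabular}{|c|c|c|c|c|c|}
\hline
States & $2$ & $3$ & $4$ & $5$ & $d\ge 6$\\ \hline
Minimax regret, up to logarithms & $T^{1/2}$ & $T^{1/2}$ & $T^{3/5}$ & $T^{2/3}$ & $T^{(d-1)/(d+1)}$\\ \hline
\end{tabular}
\end{center}
The upper bound assumes nothing about the belief distributions. The lower bound holds with two observed, Blackwell-ordered actions and a common prior.

Our algorithm, Sketch-UCB, works for general convex classes of contracts (Theorem~\ref{thm:upper}). It splits each decision boundary into a low-rank part, measured through the agent's indifference, and a remainder, estimated from few samples. The main technical result is that such a split exists for every convex class, and can be found without knowing the distribution (Theorem~\ref{thm:sketch}).

\subsection{Related Work}

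\paragraph{Optimal Scoring Rules.} Neyman et al.\ (2021) and Li et al.\ (2022) optimize scoring rules offline. In the model of Chen et al.\ (2023), Wang et al.\ (2025) identify a $\delta$-optimal rule in $\tO(MK\delta^{-2})$ rounds, with $M$ possible beliefs and observed actions. Cacciamani et al.\ (2024) obtain $\tO(T^{2/3})$ regret with several agents. These online results all require finitely many signals.

\paragraph{Online Contract Design.} With $m$ outcomes and unrestricted action sets, the minimax regret is $\widetilde\Theta(T^{m/(m+1)})$ (Ai et al., 2026, improving Zhu et al., 2023). Bacchiocchi et al.\ (2024) treat a fixed number of actions and finitely many outcomes. With observed actions and finitely many outcomes, Wu et al.\ (2024) obtain $\tO(T^{2/3})$, and $\tO(\sqrt T)$ if costs are known. Poiani et al.\ (2026) obtain $\Theta(\sqrt T)$ for binary actions and one unknown scalar type.

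\paragraph{Queries and Linear Measurements.} Learning a best-response region one facet at a time goes back to Letchford et al.\ (2009). We isolate a facet by a random perturbation, as in Lee et al.\ (2018). Searching and shrinking toward the oracle's rule are ideas of Chen et al.\ (2023). Krieg et al.\ (2024) discuss recovery from adaptive random measurements in general. For a known Gaussian measure, entropy is known to control low-rank approximation (Pisier, 1989; Li and Linde, 1999). Theorem~\ref{thm:sketch} is a counterpart for the empirical process of an unknown distribution. Its proof adapts Pisier's bound on the Rademacher projection, and uses a coupling in the spirit of Haghtalab et al.\ (2021).

\section{The Information Acquisition Model}

\subsection{The Protocol}

There are $d\ge2$ states. Action $k\in[K]$ has a cost $c_k$ and is an experiment with an arbitrary signal space. It is summarized by the law $q_k$ of the posterior $\sigma$ in the simplex $\Delta_d$. The principal knows neither $c_k$ nor $q_k$. Payments and utilities lie in $[0,1]$.

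\begin{center}
\fbox{\parbox{0.92\linewidth}{
\textbf{Round $t$}
\begin{enumerate}\itemsep0pt
\item The principal posts a proper scoring rule $S_t:\Delta_d\times[d]\to[0,1]$.
\item The agent privately picks an action $k_t$ maximizing expected payment minus cost. Ties may be broken arbitrarily.
\item The agent obtains and reports a belief $\sigma_t\sim q_{k_t}$. The principal takes her best decision given $\sigma_t$, whose expected utility $u(\sigma_t)$ she knows.
\item The state $\omega_t\sim\sigma_t$ is revealed and the agent is paid $S_t(\sigma_t,\omega_t)$.
\end{enumerate}}}
\end{center}
A rule is proper if a truthful report maximizes the expected payment. As in Chen et al.\ (2023), the agent is truthful under proper rules.

\subsection{Scoring Rules as a Convex Class of Contracts}

The expected payment of a proper rule at belief $\sigma$ is $f(\sigma)=\max_{s\in M}\ip{s}{\sigma}$, where $M\subseteq[0,1]^d$ is the closed convex hull of its payment vectors. Conversely, any nonempty compact convex $M\subseteq[0,1]^d$ gives a proper rule, which pays according to a maximizer for the reported belief. Let $\cF_d$ be the class of these functions $f$.

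More generally, let $\cZ$ be an outcome space and $u:\cZ\to[0,1]$ a known reward. Let $\cF$ be a convex class of measurable contracts $f:\cZ\to[0,1]$ that is compact in the sup norm. The principal posts $f_t\in\cF$ and sees only an outcome $z_t\sim q_{k_t}$. Scoring rules are the case $\cZ=\Delta_d$, $\cF=\cF_d$. The \emph{entropy} $H(s)$ is the logarithm of the smallest size of an $s$-net of $\cF$ in the sup norm.

We need the class to allow tiny perturbations on a fine grid. The parameters $N$ and $\rho$ below enter our bounds only through logarithms.

\begin{assumption}[Fine grid]\label{asp:grid}
There are $N\ge2$ points $z^1,\dots,z^N$, measurable functions $\psi_1,\dots,\psi_N\ge0$ summing to $1$, a contract $f_\circ$, and $\rho\in(0,1]$ with the following properties. Write $[f]=(f(z^i))_{i\le N}$ and $\Psi a=\sum_ia_i\psi_i$. Then $\|f-\Psi[f]\|_\infty\le1/T$ for all $f\in\cF$, and $f_\circ+\rho\Psi a\in\cF$ for all $a\in[-1,1]^N$.
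\end{assumption}

\begin{lemma}\label{lem:class}
(i) Let $\cZ\subset\R^m$ be compact. Suppose the members of $\cF$ share a Lipschitz constant, and for some $f_\circ$ and $r$ we have $f_\circ+\phi\in\cF$ for all smooth $\phi$ of sufficiently small $C^r$ norm. Then Assumption~\ref{asp:grid} holds with $N$ and $1/\rho$ polynomial in $T$.

(ii) The class $\cF_d$ is convex and compact. It satisfies the hypotheses of (i) with $r=2$ and $f_\circ(\sigma)=\frac35+\frac1{20}\|\sigma\|_2^2$. Its entropy satisfies $H(s)\le C_d\,s^{-(d-1)/2}$.
\end{lemma}
See \S\ref{app:class} for the proof.

\subsection{The Learning Objective}

Write $q(f)=\int f\,dq$, and let $g(k,f)=q_k(f)-c_k$ be the agent's profit. Let $\cV_k\subseteq\cF$ be the set of contracts to which $k$ is a best response. Define
\[
\OPT=\max_k\max_{f\in\cV_k}q_k(u-f),\qquad
\Reg(T)=\E\sum_{t=1}^T\bigl(\OPT-q_{k_t}(u-f_t)\bigr).
\]
Every summand lies in $[0,2]$.

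\section{The Sketch-UCB Algorithm}

The algorithm treats the $K$ actions as arms of a bandit (Auer et al., 2002). For each arm it keeps an outer approximation of $\cV_k$. Whenever the cheapest contract in this approximation is far from $\cV_k$, it learns one more facet of $\cV_k$. We describe the measurements in \S\ref{sec:oracle}, the way to keep their number small in \S\ref{sec:sketch}, and the full algorithm in \S\ref{sec:alg}.

\subsection{Measurements from the Oracle}\label{sec:oracle}

\begin{assumption}[Action-informed oracle; Chen et al., 2023]\label{asp:oracle}
The principal knows $\varepsilon\in(0,1]$ and contracts $\tilde f_1,\dots,\tilde f_K\in\cF$ with $g(k,\tilde f_k)\ge g(j,\tilde f_k)+\varepsilon$ for all $j\ne k$.
\end{assumption}

From now on $\tO$ hides an absolute constant times a fixed power of $\Lambda=\log(2KNT/(\rho\varepsilon))$. Fix an action $k$, which we suppress from the notation. For $j\neq k$ put
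\[
m_j=g(k,\tilde f_k)-g(j,\tilde f_k),\qquad
\ell_j(f)=\frac{(q_j-q_k)(f-\tilde f_k)}{m_j},\qquad
\ell(f)=\max_{j\neq k}\ell_j(f).
\]
Then $g(k,f)-g(j,f)=m_j(1-\ell_j(f))$. Hence $\cV_k=\{\ell\le1\}$, and $k$ is the unique best response when $\ell(f)<1$. Each $\ell_j$ is $(2/\varepsilon)$-Lipschitz in the sup norm, and
\begin{equation}\label{eq:ray}
\ell\bigl(\tilde f_k+s(f-\tilde f_k)\bigr)=s\,\ell(f)\qquad(s\ge0).
\end{equation}
Although actions are hidden, $\ell$ can be measured at a cost logarithmic in the precision.

\begin{lemma}[Measuring $\ell$]\label{lem:gauge}
Given $k$, $f\in\cF$ and $\tau\in(0,1]$, the principal can compute $\max\{1,\ell(f)\}$ within $\tau$ in $O(\varepsilon^{-2}\Lambda\log(2/(\varepsilon\tau)))$ rounds. With probability $1-O(1/T)$, all such computations completed by the horizon are correct.
\end{lemma}

\subsection{Sketching an Unknown Distribution}\label{sec:sketch}

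Let $B\subseteq[-1,1]^N$ be a symmetric convex body, and put $\|x\|=\max_{b\in B}\ip{x}{b}$. Fix an integer $D\ge1$. For a distribution $p$ on $[N]$ and a map $r:[N]\to\R^N$, define
\begin{equation}\label{eq:R}
R(p,r)=\Bigl(\E\Bigl\|\frac1D\sum_{t=1}^D\xi_t\,r(i_t)\Bigr\|^2\Bigr)^{1/2},
\end{equation}
where the $i_t\sim p$ and the uniform signs $\xi_t$ are all independent. We identify a matrix with the map sending $i$ to its $i$-th column.

\begin{theorem}[Sketching]\label{thm:sketch}
Suppose $B$ is covered by $2^D$ sup-norm balls of radius $\eta\le1$. There is a randomized procedure that takes $\tO(D)$ samples from an unknown distribution $p$ and returns an $N\times N$ matrix $P$ of rank $\tO(D)$, with $\|Pe_i\|\le2D$ for all $i$, such that for every $p$
\[
\E\,R(p,\Id-P)=\tO(\eta).
\]
In this theorem $\tO$ hides a fixed power of $\log(2ND/\eta)$.
\end{theorem}

See \S\ref{app:sketch} for the proof. Let $\hat p$ be the empirical distribution of $D$ fresh samples. The vector $Pp$ is determined by $\tO(D)$ linear measurements of $p$. By symmetrization, $Pp+(\Id-P)\hat p$ is within $\tO(\eta)$ of $p$ in expectation. For comparison, samples alone require order $D/\eta^2$ up to logarithms when $B$ is a cube.

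Now fix an accuracy $\delta\in[1/T,1/3]$ with $H(\delta)\le T$, and put $D=\lceil3H(\delta)\rceil+1$. Theorem~\ref{thm:sketch} and Lemma~\ref{lem:gauge} together give the following.

\begin{lemma}[Learning a facet]\label{lem:facet}
There is a known $\zeta=\tO(K\delta/\varepsilon)$, with $\zeta\ge\delta$, for which the following holds provided $\zeta\le1$. After a preprocessing phase of $\tO(KD)$ rounds, a procedure $\textsc{Facet}(k,f)$ is available that uses $\tO(\varepsilon^{-2}(D+K^2))$ rounds. If $\ell(f)>1+5\zeta$, it returns a continuous affine function $\hat\ell$ such that, for some $j\ne k$,
\[
\ell_j(f)>1+3\zeta\qquad\text{and}\qquad|\hat\ell-\ell_j|\le\zeta\ \text{ on }\cF.
\]
With probability $1-O(1/T)$, this holds for all calls completed by the horizon.
\end{lemma}
Lemmas~\ref{lem:gauge} and~\ref{lem:facet} are proved in \S\ref{app:upper}.

\subsection{The Full Algorithm}\label{sec:alg}

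Arm $k$ keeps a list $\cL_k$ of learned facets, initially empty, and a counter $n_k$. Let $\hat q_k$ be the empirical distribution of the first $n_k$ outcomes recorded for arm $k$. For a large absolute constant $C$, put
\[
\rad(n)=C\Bigl(\delta+n^{-1/2}\Bigl(\sqrt\Lambda+\int_\delta^1\sqrt{H(s)}\,ds\Bigr)\Bigr).
\]

\begin{center}
\fbox{\parbox{0.92\linewidth}{
\textbf{Sketch-UCB} (stop when $T$ rounds have been played)
\begin{enumerate}\itemsep0pt
\item Run the preprocessing of Lemma~\ref{lem:facet}. For each $k$, post $\tilde f_k$ once, record the outcome, set $n_k=1$, and call $\textsc{Solve}(k)$.
\item Repeat the following. Choose $k$ maximizing the index $\hat q_k(u-f_k^\dagger)+\rad(n_k)$. Post $f_k^\dagger$ and record the outcome for arm $k$. If arm $k$ now has $2n_k$ recorded outcomes, double $n_k$ and call $\textsc{Solve}(k)$.
\end{enumerate}
$\textsc{Solve}(k)$
\begin{enumerate}\itemsep0pt
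\item[(a)] Let $f$ minimize $\hat q_k(f)$ over $\{f\in\cF:\hat\ell(f)\le1+\zeta\text{ for all }\hat\ell\in\cL_k\}$.
\item[(b)] Measure $\max\{1,\ell(f)\}$ within $\zeta$. If the result exceeds $1+6\zeta$, add $\textsc{Facet}(k,f)$ to $\cL_k$ and return to (a).
\item[(c)] Set $f_k^\dagger=\tilde f_k+(f-\tilde f_k)/(1+8\zeta)$.
\end{enumerate}}}
\end{center}

\section{Theoretical Results}

\begin{theorem}[Regret for convex classes]\label{thm:upper}
Under Assumptions~\ref{asp:grid} and~\ref{asp:oracle}, with hidden actions and for any $\delta\in[1/T,1/3]$, Sketch-UCB has
\[
\Reg(T)=\tO\Bigl(\frac{K^2}{\varepsilon^2}\bigl(H(\delta)+K^2\bigr)+\frac{K}{\varepsilon}\,\delta T+\sqrt{KT}\Bigl(1+\int_\delta^1\sqrt{H(s)}\,ds\Bigr)\Bigr).
\]
\end{theorem}
The proof is in \S\ref{app:upper}. If $H(\delta)>T$ or $\zeta>1$, every policy satisfies the bound, so we may exclude these cases. The first two terms are the cost of learning the agent's incentives. The last is the usual cost of estimating the profit of the action being played.

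\begin{theorem}[Lower bound]\label{thm:lower}
Let $d\ge2$ and $u(\sigma)=\max_\omega\sigma_\omega$. There is $c_d>0$ such that, for all large $T$, every policy over $\cF_d$ has
\[
\Reg(T)\ge c_d\max\bigl\{\sqrt T,\ T^{(d-1)/(d+1)}(\log T)^{-2/(d+1)}\bigr\}
\]
on some instance, even if it observes the actions. The instance has two Blackwell-ordered actions and a uniform prior. The contracts $0$ and $u$ form an oracle with $\varepsilon=1/(400d)$.
\end{theorem}
The proof is in \S\ref{app:lower}.

Suppose $H(s)=O(s^{-\alpha})$, and take $\delta=T^{-1/(1+\alpha)}$. Then $H(\delta)$ and $\delta T$ are both $O(T^{\alpha/(1+\alpha)})$. The last term of Theorem~\ref{thm:upper} is $\tO(\sqrt{KT})$ if $\alpha\le2$, and $\tO(\sqrt K\,\delta T)$ otherwise. This gives two corollaries.

\begin{corollary}[Polynomial entropy]
If $\cF$ is as in Lemma~\ref{lem:class}(i) and $H(s)=O(s^{-\alpha})$ with $\alpha>0$, then under Assumption~\ref{asp:oracle}
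\[
\Reg(T)=\tO\bigl(K^4\varepsilon^{-2}\,T^{\max\{1/2,\ \alpha/(1+\alpha)\}}\bigr),
\]
with constants depending on $\cF$.
\end{corollary}

\begin{corollary}[Minimax regret of information acquisition]\label{cor:main}
Fix $d\ge2$, $K\ge2$ and $\varepsilon\le1/(400d)$. Over all instances with $d$ states, at most $K$ actions, arbitrary signals and an oracle of margin $\varepsilon$, the minimax regret is
\[
\widetilde\Theta\bigl(T^{\max\{1/2,\ (d-1)/(d+1)\}}\bigr).
\]
This holds both when actions are hidden and when they are observed.
\end{corollary}

For $d\le4$, the measurements are what take the algorithm below $T^{2/3}$. For $d\ge5$, samples alone already give accuracy $\delta$ in $\tO(\delta^{-(d-1)/2})$ rounds, and Theorem~\ref{thm:lower} shows that measurements cannot improve the exponent. The bound of Chen et al.\ (2023) does not depend on the number of states, and ours does not depend on the number of signals. By Theorem~\ref{thm:lower}, no bound $O(T^a)$ with $a<1$ can avoid both.

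\paragraph{Binary Effort Needs No Oracle.} Suppose the agent either works or shirks. Suppose also that working costs at least $\varepsilon$ more and creates at least $\varepsilon$ more surplus $q_k(u)-c_k$. Then the scoring rules $0$ and $u$ satisfy Assumption~\ref{asp:oracle}. Our hard instances are of this kind, so Corollary~\ref{cor:main} also gives the minimax rate of this model.

\paragraph{Changing Decision Problems.} Suppose an arbitrary reward $u_t\in\cF$ is announced before round $t$. The value function of every decision problem with utilities in $[0,1]$ lies in $\cF_d$. Use $u_t$ in the index. The confidence bound \eqref{eq:conf} below covers all such rewards, so the same proof bounds the regret against the best contract of each round.

\section{Conclusion}

We have found the optimal regret exponent for learning a scoring rule with arbitrary signals, and shown that hiding the agent's effort does not change it. The upper bound is information-theoretic. The sketch comes from a minimax argument, and we do not claim that it is computable in polynomial time. The measurements also rely on exact best responses. Efficient algorithms, and the optimal dependence on $K$, $\varepsilon$ and logarithmic factors in this setting, remain open.

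\section*{References}
{\small\setlength{\parindent}{0pt}\setlength{\parskip}{2pt}
Ai, R., Simchi-Levi, D. and Zhong, H. (2026). Minimax-optimal online contract design with unrestricted bounded contracts. arXiv:2609.20353.

Alon, N., Ben-David, S., Cesa-Bianchi, N. and Haussler, D. (1997). Scale-sensitive dimensions, uniform convergence, and learnability. \emph{J. ACM} 44.

Auer, P., Cesa-Bianchi, N. and Fischer, P. (2002). Finite-time analysis of the multiarmed bandit problem. \emph{Machine Learning} 47.

Bacchiocchi, F., Castiglioni, M., Marchesi, A. and Gatti, N. (2024). Learning optimal contracts: how to exploit small action spaces. \emph{ICLR}.

Bronshtein, E. M. (1976). $\varepsilon$-entropy of convex sets and functions. \emph{Siberian Math. J.} 17.

Cacciamani, F., Castiglioni, M. and Gatti, N. (2024). Online information acquisition: hiring multiple agents. \emph{ICLR}.

Chen, S., Wu, J., Wu, Y. and Yang, Z. (2023). Learning to incentivize information acquisition: proper scoring rules meet principal-agent model. \emph{ICML}; arXiv:2303.08613.

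Glicksberg, I. L. (1952). A further generalization of the Kakutani fixed point theorem, with application to Nash equilibrium points. \emph{Proc. AMS} 3.

Haghtalab, N., Roughgarden, T. and Shetty, A. (2021). Smoothed analysis with adaptive adversaries. \emph{FOCS}.

Krieg, D., Novak, E. and Ullrich, M. (2024). On the power of adaption and randomization. arXiv:2406.07108.

Lee, Y. T., Sidford, A. and Vempala, S. (2018). Efficient convex optimization with membership oracles. \emph{COLT}.

Letchford, J., Conitzer, V. and Munagala, K. (2009). Learning and approximating the optimal strategy to commit to. \emph{SAGT}.

Li, W. V. and Linde, W. (1999). Approximation, metric entropy and small ball estimates for Gaussian measures. \emph{Ann. Probab.} 27.

Li, Y., Hartline, J., Shan, L. and Wu, Y. (2022). Optimization of scoring rules. \emph{EC}.

Neyman, E., Noarov, G. and Weinberg, S. M. (2021). Binary scoring rules that incentivize precision. \emph{EC}.

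Pisier, G. (1989). \emph{The Volume of Convex Bodies and Banach Space Geometry}. Cambridge University Press.

Poiani, R., Bernasconi, M. and Celli, A. (2026). Regret minimization in single-dimensional contract-design with binary actions. arXiv:2606.06125.

Wang, Z., Li, C. and Wang, H. (2025). Provably efficient algorithm for best scoring rule identification in online principal-agent information acquisition. \emph{ICML}.

Wu, J., Chen, S., Wang, M., Wang, H. and Xu, H. (2024). Contractual reinforcement learning: pulling arms with invisible hands. arXiv:2407.01458.

Yatracos, Y. (1985). Rates of convergence of minimum distance estimators and Kolmogorov's entropy. \emph{Ann. Statist.} 13.

Zhu, B., Bates, S., Yang, Z., Wang, Y., Jiao, J. and Jordan, M. I. (2023). The sample complexity of online contract design. \emph{EC}.
\par}

\appendix

\section{Proof of Lemma~\ref{lem:class}}\label{app:class}

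(i) Take a smooth partition of unity on $\R^m$ made of translates of one rescaled bump along $h\mathbb Z^m$, with supports of diameter $O(h)$. Keep the bumps whose support meets $\cZ$, and choose $z^i$ in the intersection. Then $N=O(h^{-m})$ and $\|f-\Psi[f]\|_\infty=O(h)$. The supports have bounded overlap, so $\|\Psi a\|_{C^r}=O(h^{-r})$ for $a\in[-1,1]^N$. Take $h$ to be a small multiple of $1/T$, and $\rho$ a small multiple of $h^r$.

(ii) The map $M\mapsto f$ sends Minkowski averages to averages, and is $1$-Lipschitz from the Hausdorff metric to the sup norm. The compact convex subsets of $[0,1]^d$ form a compact space with entropy $O_d(s^{-(d-1)/2})$ (Bronshtein, 1976). This gives convexity, compactness and the entropy bound. Every $f\in\cF_d$ is $\sqrt d$-Lipschitz.

If $\|\phi\|_{C^2}$ is small, then $f=f_\circ+\phi$ is convex. On $\Delta_d$ it is the maximum of its tangents, and the tangent at $\sigma$ is $\ip{s}{\cdot}$ with $s_\omega=f(\sigma)+\ip{\nabla f(\sigma)}{e_\omega-\sigma}$. For $\phi=0$ we have $s_\omega=\frac35+\frac1{10}\sigma_\omega-\frac1{20}\|\sigma\|_2^2\in[0.55,0.7]$. So $s\in[0,1]^d$ for small $\phi$, and $f\in\cF_d$. \qed

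\section{Proof of Theorem~\ref{thm:sketch}}\label{app:sketch}

Write $\|F\|_{L_2}=(\E\|F\|^2)^{1/2}$, and note that $\|e_i\|\le1$. We often use the contraction principle: for fixed vectors $y_t$ and numbers $|a_t|\le1$, we have $\|\sum_ta_t\xi_ty_t\|_{L_2}\le\|\sum_t\xi_ty_t\|_{L_2}$.

\subsection{Linearization}

\begin{lemma}\label{lem:linear}
Let $(\xi_t,i_t)_{t\le D}$ be as in \eqref{eq:R}, and let $F$ be any bounded random vector in $\R^N$ on the same probability space. For $i$ in the support of $p$, put $r_F(i)=\sum_t\E[\xi_tF\mid i_t=i]$. Then
\[
R(p,r_F)\le\kappa\|F\|_{L_2},\qquad\kappa=8\lceil\log_2(2N)\rceil^2.
\]
\end{lemma}

\begin{proof}
Replace $F$ by its conditional expectation given the pairs $(\xi_t,i_t)$. Then average it over permutations of the pairs, and take its odd part under $\xi\mapsto-\xi$. These steps preserve $r_F$ and do not increase $\|F\|_{L_2}$. Afterwards $\E F=0$ and $\E[F\mid\xi_t,i_t]=\xi_tr_F(i_t)/D$. Let $F=\sum_kF_k$ be the Hoeffding decomposition by degree in the independent pairs. Then $R(p,r_F)=\|F_1\|_{L_2}$.

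For $s\in[0,1]$, the function $\sum_ks^kF_k$ is the average of the conditional expectations of $F$ given a random set of pairs, each kept with probability $s$. So its norm is at most $\|F\|_{L_2}$. By John's theorem, $\|\cdot\|$ is within a factor $\sqrt N$ of a Euclidean norm. The $F_k$ are orthogonal for that norm, so $\|F_k\|_{L_2}\le\sqrt N\|F\|_{L_2}$. With $m=\lceil\log_2(2N)\rceil$, it follows that
\[
\Bigl\|\sum_{k\le m}s^kF_k\Bigr\|_{L_2}\le(1+2^{-m}\sqrt N)\|F\|_{L_2}\le2\|F\|_{L_2}\qquad(0\le s\le\tfrac12).
\]
By Markov's polynomial inequality, a real polynomial of degree $m$ bounded by $A$ on $[0,\frac12]$ has derivative at most $4m^2A$ there. Apply this at $s=0$, after composing with a norming functional of $F_1$.
\end{proof}

\subsection{A Known Distribution}

\begin{lemma}\label{lem:known}
For every distribution $\nu$ on $[N]$ with full support, there is a matrix $P_\nu$ of rank at most $2D$, with $\|P_\nu e_i\|\le2D$ for all $i$, such that $R(\nu,\Id-P_\nu)=\tO(\eta)$.
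\end{lemma}

\begin{proof}
Say that a symmetric convex compact set $B'\subseteq[-1,1]^N$ \emph{$\gamma$-shatters} $J\subseteq[N]$ if its projection on $J$ contains $[-\gamma,\gamma]^J$. Let $\mathrm{fat}_\gamma(B')$ be the largest such $|J|$. For symmetric convex sets this is the usual fat-shattering dimension. We use the bound of Alon et al.\ (1997): for $\gamma\le1$, the restriction of $B'$ to any $n$ coordinates has a sup-norm $4\gamma$-cover of log-size $O((1+\mathrm{fat}_\gamma(B'))\log^2(2n/\gamma))$.

For $I\subseteq[N]$, let $B_I$ be the set of $b\in B$ that vanish on $I$.

\emph{Step 1: there is $I$ with $|I|\le D$ and $\mathrm{fat}_\gamma(B_I)\le2D\eta/\gamma$ for all $\gamma>\eta$.}
Start with $I=\emptyset$. While $B_I$ $\gamma$-shatters some $J$ with $\gamma>\eta$ and $\gamma|J|>2D\eta$, add $J$ to $I$. By hypothesis, $B$ has at most $2^D$ points at pairwise sup-distance more than $2\eta$. In particular, each added set has size at most $D$.

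Suppose $|I|$ ever exceeds $D$. At the first such time $|I|\le2D$. Let $J_1,J_2,\dots$ be the added sets, which are disjoint, and let $\gamma_1,\gamma_2,\dots$ be their scales. For $\xi\in\{\pm1\}^I$, choose $b_l\in B$, depending only on $\xi|_{J_l}$, that equals $\gamma_l\xi$ on $J_l$ and vanishes on $J_1,\dots,J_{l-1}$. Put
\[
b^\xi=\sum_l\frac{|J_l|}{|I|}\,b_l\in B.
\]
Suppose $\xi$ and $\xi'$ first differ in $J_l$. Their earlier summands agree, and their later summands vanish on $J_l$. So $\|b^\xi-b^{\xi'}\|_\infty\ge2\gamma_l|J_l|/|I|>2\eta$. This gives $2^{|I|}>2^D$ separated points, a contradiction. The process therefore stops at a set $I$ as claimed. Taking $\gamma>2D\eta$ also shows that $\|b\|_\infty\le2D\eta$ on $B_I$.

\emph{Step 2: a vector that also vanishes on a sample is small on a second sample.}
Draw $i_1,\dots,i_D,i_1',\dots,i_D'$ independently from $\nu$, and let $E=I\cup\{i'_1,\dots,i'_D\}$. Condition on the unordered pairs $\{i_t,i_t'\}$, so that their orders are given by independent fair coins. Consider the scales $\gamma=2^l\eta$ with $l\ge1$ and $\gamma\le\min\{1,2D\eta\}$. For each, take a $4\gamma$-cover $\mathcal C_\gamma$ of $B_I$ on the sampled coordinates. By Step 1,
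\[
m_\gamma:=\lceil\log_2(|\mathcal C_\gamma|/\eta^3)\rceil=\tO(D\eta/\gamma).
\]
Suppose some $b\in B_E$ has $|b(i_t)|>8\gamma$ for at least $m_\gamma$ indices $t$. Its neighbor $v\in\mathcal C_\gamma$ then has $|v(i'_t)|\le4\gamma$ for all $t$, and $|v(i_t)|>4\gamma$ for at least $m_\gamma$ indices. For a fixed $v$ this has probability at most $2^{-m_\gamma}$. There are at most $1/\eta$ scales. So with probability at least $1-\eta^2$, all $b\in B_E$ satisfy
\[
\frac1D\sum_t|b(i_t)|\le16\eta+\frac1D\sum_\gamma16\gamma\,m_\gamma=\tO(\eta).
\]
The left side is always at most $1$. Hence we can fix a realization of $E$ for which $\max_{b\in B_E}\frac1D\sum_t|b(i_t)|$ has $L_2$ norm $\tO(\eta)$.

\emph{Step 3: linearize.}
Let $X=\frac1D\sum_t\xi_te_{i_t}$, and let $Y$ be a nearest point to $X$ in the coordinate subspace $\R^E$. By duality $\|X-Y\|=\max_{b\in B_E}\ip{X}{b}$, so $\|X-Y\|_{L_2}=\tO(\eta)$. Also $\|Y\|\le2\|X\|\le2$. Define $P_\nu e_i=r_Y(i)$, which lies in $\R^E$ and has norm at most $2D$. The rank of $P_\nu$ is at most $|E|\le2D$. Since $r_X(i)=e_i$, we have $r_{X-Y}=\Id-P_\nu$, and Lemma~\ref{lem:linear} completes the proof.
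\end{proof}

\subsection{An Unknown Distribution}

Choose an integer $L=O(\log(2ND/\eta))$ such that, with $w=1+L^2$,
\[
2^L>Nw\qquad\text{and}\qquad(2D+1)LN2^{-L}\le\eta.
\]
A deterministic procedure maps $L^2D$ samples to a matrix of rank at most $2DL$ whose columns have norm at most $2D$. These maps form a compact metric space. The risk $\E R(p,\Id-P)$ is jointly continuous in the map and in $p$. A continuous zero-sum game on compact spaces has a value in mixed strategies (Glicksberg, 1952). It therefore suffices to obtain average risk $\tO(\eta)$ when $p$ is drawn from an arbitrary known prior.

\paragraph{The Procedure.}
Split the samples into $L$ stages, each with $L$ blocks of $D$ samples. Let $\cH_l$ be the samples of the stages before stage $l$. For a block $(i_1,\dots,i_D)$ of stage $l$, define the probability vectors
\[
\mu_t=\E[p\mid\cH_l,i_1,\dots,i_{t-1}],\qquad\bar\mu=\frac1D\sum_{t=1}^D\mu_t.
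\]
The other blocks of stage $l$ are not conditioned on. Let $W_1\equiv1/N$, and let $W_{l+1}$ be $W_l$ plus the sum of the $L$ vectors $\bar\mu$ of stage $l$. Every $W_l$ has total mass at most $w$. Let $\nu_l$ be $W_l$ normalized to a distribution. It depends only on $\cH_l$. Put
\[
A_l=\{i:W_{l+1}(i)\le2W_l(i)\}.
\]
Every $i$ lies in some $A_l$, since otherwise $W_{L+1}(i)>2^L/N>w$. Set $Pe_i=P_{\nu_l}e_i$ for the first such $l$. This matrix satisfies the rank and column bounds.

\paragraph{Analysis of One Stage.}
Fix $l$, and write $\nu=\nu_l$ and $r_l=\Id-P_\nu$. For one block of stage $l$, define
\[
a_l(i)=\E\Bigl[\frac1D\sum_t\min\Bigl\{1,\frac{\nu(i)}{\mu_t(i)}\Bigr\}\Bigm|p,\cH_l\Bigr].
\]
Let $a_lr_l$ denote the map $i\mapsto a_l(i)r_l(i)$. We first claim that
\begin{equation}\label{eq:stage}
\E\,R(p,a_lr_l)=\tO(\eta).
\end{equation}
Couple the block with auxiliary variables, using fresh randomness. With probability $\min\{1,\nu(i_t)/\mu_t(i_t)\}$, set $\chi_t=1$ and $y_t=i_t$. Otherwise set $\chi_t=0$, and draw $y_t$ with probability proportional to $(\nu-\mu_t)_+$. With independent signs $\xi_t$, put
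\[
F=\frac1D\sum_t\xi_t\chi_t\,r_l(i_t)=\frac1D\sum_t\xi_t\chi_t\,r_l(y_t).
\]
We examine $F$ under two different conditionings.

First condition on $\cH_l$ but not on $p$. Given also $(i_s,\chi_s,y_s)_{s<t}$, the law of $i_t$ is $\mu_t$, so the law of $y_t$ is $\nu$. Thus $y_1,\dots,y_D$ are i.i.d.\ from $\nu$. Contraction and Lemma~\ref{lem:known} give $\E[\|F\|^2\mid\cH_l]\le R(\nu,r_l)^2=\tO(\eta^2)$.

Now condition on both $\cH_l$ and $p$. The $i_t$ are i.i.d.\ from $p$, and $\mu_t$ is independent of $i_t$. Hence $r_F=a_lr_l$ on the support of $p$. Lemma~\ref{lem:linear} gives $R(p,a_lr_l)^2\le\kappa^2\,\E[\|F\|^2\mid p,\cH_l]$. Taking expectations proves \eqref{eq:stage}.

Next we claim that, with probability at least $1-N2^{-L}$,
\begin{equation}\label{eq:weight}
a_l(i)\ge\frac1{2(1+w)}\qquad\text{for all }i\in A_l.
\end{equation}
Given $p$ and $\cH_l$, the $L$ blocks are i.i.d. If $i\in A_l$, then every block has $\bar\mu(i)\le W_l(i)$. So, outside an event of probability $N2^{-L}$, every $i\in A_l$ satisfies $\Pr(\bar\mu(i)\le W_l(i)\mid p,\cH_l)\ge\frac12$. When $\bar\mu(i)\le W_l(i)$, we have $\bar\mu(i)\le w\nu(i)$, and Jensen's inequality gives
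\[
\frac1D\sum_t\min\Bigl\{1,\frac{\nu(i)}{\mu_t(i)}\Bigr\}\ge\frac1D\sum_t\frac{\nu(i)}{\nu(i)+\mu_t(i)}\ge\frac{\nu(i)}{\nu(i)+\bar\mu(i)}\ge\frac1{1+w}.
\]
This proves \eqref{eq:weight}.

\paragraph{Combining the Stages.}
Let $A_l'=A_l\setminus\bigcup_{l'<l}A_{l'}$. If \eqref{eq:weight} holds for all $l$, the triangle inequality and contraction give
\[
R(p,\Id-P)\le\sum_lR(p,\mathbf 1_{A'_l}r_l)\le2(1+w)\sum_lR(p,a_lr_l).
\]
In any case $R(p,\Id-P)\le2D+1$. By \eqref{eq:stage} and the choice of $L$, the average risk is $\tO(\eta)$. \qed

\section{Proof of Theorem~\ref{thm:upper}}\label{app:upper}

Generate the recorded outcomes of each action from an i.i.d.\ sequence, and let $\hat q_{k,n}$ be the empirical law of its first $n$ terms. By Dudley's entropy bound, McDiarmid's inequality and a union bound, with probability at least $1-1/T$,
\begin{equation}\label{eq:conf}
|(\hat q_{k,n}-q_k)(f)|\le\tfrac12\rad(n)\qquad\text{for all }k,\ n\le T,\ f\in\cF\cup\{u\}.
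\end{equation}
Assume this event and those of Lemmas~\ref{lem:gauge} and~\ref{lem:facet}. Their failure contributes $O(1)$ to the regret.

\paragraph{Rounds Spent Measuring.}
If $\cL_k$ contains an approximation of $\ell_j$, then the contract in step (a) has $\ell_j(f)\le1+2\zeta$. \textsc{Facet} is called only when $\ell(f)>1+5\zeta$, and it approximates some $\ell_j$ with $\ell_j(f)>1+3\zeta$. So each call learns a new $j$, and there are fewer than $K^2$ calls in all. There are $O(K\log T)$ calls to \textsc{Solve}. Step 1 and all calls to \textsc{Solve} therefore use $\tO(K^2\varepsilon^{-2}(D+K^2))$ rounds, each with regret at most $2$.

\paragraph{The Remaining Rounds.}
At step (c) we have $\ell(f)\le1+7\zeta$. By \eqref{eq:ray}, $\ell(f_k^\dagger)<1$, so the agent responds to $f_k^\dagger$ with action $k$. The feasible set in (a) contains $\cV_k$, and $\|f_k^\dagger-f\|_\infty\le8\zeta$. By \eqref{eq:conf}, the index of an optimal action is at least $\OPT-8\zeta$. The true profit of the chosen arm is at least its index minus $2\rad(n_k)$. The round therefore has regret at most $8\zeta+2\rad(n_k)$.

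Since $n_k$ is at least half the number of outcomes recorded for arm $k$, the sum of $n_k^{-1/2}$ over these rounds is $O(\sqrt{KT})$. Adding the contributions proves the theorem. \qed

\subsection{Proof of Lemma~\ref{lem:gauge}}

To test a contract $f'$, post $\tilde f_k$ for $O(\varepsilon^{-2}\Lambda)$ rounds, and then $f'$ for as many rounds. Reject if the average of $(f'-\tilde f_k)(z_t)$ in the second batch exceeds the average in the first by more than $\varepsilon/2$.

If $\ell(f')<1$, both batches come from $q_k$. If $\ell(f')>1$, every best response $j$ to $f'$ has $\ell_j(f')>1$, so $(q_j-q_k)(f'-\tilde f_k)>\varepsilon$. By Azuma's inequality, the test accepts in the first case and rejects in the second, except with probability $T^{-2}$. There are at most $T$ tests.

Let $s^*=1/\max\{1,\ell(f)\}\in[\varepsilon/2,1]$. For $s\in(0,1)$, equation \eqref{eq:ray} shows that the test accepts $\tilde f_k+s(f-\tilde f_k)$ if $s<s^*$ and rejects it if $s>s^*$. Either answer at $s=s^*$ is harmless. Bisection finds $s^*$ within $\varepsilon^2\tau/8$, and hence $1/s^*$ within $\tau$. \qed

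\subsection{Proof of Lemma~\ref{lem:facet}}

\paragraph{Preprocessing.}
Put $p_k=(q_k(\psi_i))_{i\le N}$, so that $|q_k(f)-\ip{p_k}{[f]}|\le1/T$ on $\cF$. The principal samples from $p_k$ by posting $\tilde f_k$, observing $z$, and drawing $i$ with probability $\psi_i(z)$. Let $B$ be the convex hull of $\{[f]-[f']:f,f'\in\cF\}$ and $[-\delta,\delta]^N$. It is covered by $e^{2H(\delta)}\le2^D$ sup-norm balls of radius $\eta=3\delta$.

A \emph{trial} applies Theorem~\ref{thm:sketch} to $\bar p=\frac1K\sum_kp_k$ to obtain $P$. It then draws $D$ fresh samples from each $p_k$, with empirical law $\hat p_k$.

We have $R(p_k,r)\le K\,R(\bar p,r)$ for every $r$. To see this, write each sample from $\bar p$ as a draw from the mixture, discard the terms from components other than $k$ by contraction, and average the selection indicators by Jensen's inequality. Symmetrization then gives $\E\|(\Id-P)(\hat p_k-p_k)\|=\tO(K\delta)$. By Markov's inequality, there is $\zeta_0=\tO(K\delta)$ such that for each pair $(j,k)$, with probability at least $\frac12$,
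\begin{equation}\label{eq:trial}
\bigl\|(\Id-P)\bigl((\hat p_j-\hat p_k)-(p_j-p_k)\bigr)\bigr\|\le\zeta_0.
\end{equation}
Run $O(\Lambda)$ independent trials. With probability at least $1-1/T$, every pair satisfies \eqref{eq:trial} in some trial. Set
\[
\zeta_1=\zeta_0/\varepsilon+\delta,\qquad\zeta=11\zeta_1+4/(\varepsilon T).
\]

\paragraph{Isolating One Facet.}
Let $\ell(f)>1+5\zeta$. Put $\beta=\varepsilon\zeta/2$ and $s=1/(NK^2T^2)$, and draw $a$ uniformly from $[-1,1]^N$. For $v\in[-1,1]^N$, define
\[
f^v=(1-\beta)f+\beta\bigl(f_\circ+\tfrac\rho2\Psi(a+sv)\bigr)\in\cF.
\]
Let $x_j=(p_j-p_k)/m_j$. For all $j\neq k$,
\[
|\ell_j(f^v)-\ell_j(f)|\le\zeta,\qquad
\ell_j(f^v)=\ell_j\bigl((1-\beta)f+\beta f_\circ\bigr)+\tfrac{\beta\rho}2\ip{x_j}{a+sv}.
\]
Suppose $x_j\ne x_{j'}$. Condition on all coordinates of $a$ except one where $|x_j-x_{j'}|$ is largest. Then, except with probability $sN$,
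\[
|\ell_j(f^0)-\ell_{j'}(f^0)|>\tfrac{\beta\rho}2\,sN\|x_j-x_{j'}\|_\infty,
\]
and in that case no choice of $v$ changes the order of $\ell_j(f^v)$ and $\ell_{j'}(f^v)$. If $x_j=x_{j'}$, the order does not depend on $v$ either.

So, except with probability $T^{-2}$, a single index $j$ satisfies $\ell(f^v)=\ell_j(f^v)>1$ for all $v$. This index has $\ell_j(f)\ge\ell(f)-2\zeta>1+3\zeta$. Writing $x=x_j$, we have
\[
\ip{x}{v}=\frac2{\beta\rho s}\bigl(\ell(f^v)-\ell(f^0)\bigr).
\]
By Lemma~\ref{lem:gauge}, the principal can measure $\ip{x}{v}$ within $\tau=\delta/(2DN^2)$ in $\tO(\varepsilon^{-2})$ rounds, for any $v\in[-1,1]^N$.

\paragraph{Recovering the Facet.}
For each trial, measure $x$ against an orthonormal basis $v_1,v_2,\dots$ of the row space of $P$. Since $Px=\sum_i\ip{x}{v_i}Pv_i$ and $\|Pv_i\|\le2DN$, this gives $y$ with $\|y-Px\|\le\delta$. The principal knows neither $j$ nor $m_j$. So for each trial and each $j'\neq k$, she forms the line
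\[
\{y+\theta(\Id-P)(\hat p_{j'}-\hat p_k):\theta\in\R\}.
\]
By \eqref{eq:trial}, with $j'=j$ and $\theta=1/m_j$, one of these $O(K\Lambda)$ lines passes within $\zeta_1$ of $x$.

She now selects a point by the minimum distance method (Yatracos, 1985). For a line with direction $y'\neq0$, she picks $b\in B$ with $\ip{y'}{b}=\|y'\|$, and keeps the point of the line whose product with $b$ equals the measured $\ip{x}{b}$. If $y'=0$, she keeps $y$. On the good line, the kept point is within $2\zeta_1+\tau$ of $x$.

For each pair of kept points, she picks $b\in B$ attaining the norm of their difference, and measures $\ip{x}{b}$. Let $\hat x$ be the kept point whose largest discrepancy from these measurements is smallest. The good point has discrepancy at most $2\zeta_1+2\tau$, so $\hat x$ does too. The two points are therefore within $4\zeta_1+4\tau$ of each other, and
\[
\|\hat x-x\|\le6\zeta_1+5\tau\le11\zeta_1.
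\]
Return $\hat\ell(f')=\ip{\hat x}{[f']-[\tilde f_k]}$. On $\cF$ it differs from $\ell_j$ by at most $\|\hat x-x\|+4/(\varepsilon T)\le\zeta$. The procedure made $\tO(D+K^2)$ measurements. \qed

\section{Proof of Theorem~\ref{thm:lower}}\label{app:lower}

Constants in this section depend only on $d$. The actions are shirking ($0$) and working ($1$), with $c_0=0$, and ties go to working. Let $\pi$ be the uniform belief. Any distribution of beliefs with mean $\pi$ arises from an experiment with prior $\pi$. Let $\mathsf e$ be the uniform distribution on the vertices $e_\omega$, and put $\Gamma(f)=\mathsf e(f)-f(\pi)$. Since payments are nonnegative,
\begin{equation}\label{eq:ll}
f(\sigma)\ge\sigma_\omega f(e_\omega)\qquad\text{for all }f\in\cF_d,\ \sigma,\ \omega.
\end{equation}

\subsection{The Bound $\sqrt T$}

Let $\beta=(d-1)/(d+1)$. Consider the two instances with $\theta=\frac12\pm\frac1{8\sqrt T}$, where $q_0$ is the point mass at $\pi$ and
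\[
q_1=(1-\theta)q_0+\theta\,\mathsf e,\qquad c_1=\theta\beta(1-1/d).
\]
The contracts $0$ and $u$ have margins $c_1$ and $\theta(1-\beta)(1-1/d)$, both at least $1/(400d)$. In both instances, the agent works exactly when $\Gamma(f)\ge\beta(1-1/d)$.

By \eqref{eq:ll}, $f(\pi)\ge\Gamma(f)/(d-1)$. So the payment for work, $f(\pi)+\theta\Gamma(f)$, is minimized by $f=\beta u$. The best profit from work is
\[
(1-\beta)\Bigl(\frac1d+\theta\Bigl(1-\frac1d\Bigr)\Bigr)=\frac1d\pm\frac{(1-\beta)(1-1/d)}{8\sqrt T},
\]
and the best profit from shirking is $1/d$.

The response map is the same in both instances, so the two transcript laws have Kullback--Leibler divergence at most $0.3$. By Pinsker's inequality their total variation distance is below $\frac12$. Hence in one instance, with probability at least $\frac14$, the inferior action is taken in at least half the rounds. The regret is $\Omega(\sqrt T)$. This proves the theorem for $d\le3$.

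\subsection{The Bound for $d\ge4$}

\paragraph{The Instances.}
Let $U=\frac78\pi+\frac18\Delta_d$. Note that $u<\frac12$ on $U$. For small $h$, take a cubic grid $y_1,\dots,y_n$ in the affine hull of $\Delta_d$, centered at $\pi$, with spacing $3h$ and $\Theta(1/h)$ points per side. Thus $n=\Theta(h^{-(d-1)})$. Let $w$ be a unit vector along one axis of the grid. Choose the grid small enough that all $y_i\pm hw$ lie in $U$.

For $\xi\in\{\pm1\}^n\cup\{0\}$, define
\begin{gather*}
\partial_i(f)=\tfrac12\bigl(f(y_i+hw)+f(y_i-hw)\bigr)-f(y_i),\qquad
X_\xi(f)=\frac1n\sum_i\xi_i\partial_i(f),\\
\mu_\xi(f)=\frac1n\sum_i\Bigl(f(y_i)+\frac{1-\xi_i}2\,\partial_i(f)\Bigr).
\end{gather*}
Each $\mu_\xi$ is a distribution on $U$ with mean $\pi$. Let $v_\omega$ be the point of the segment $[\pi,e_\omega]$ whose $\omega$-th coordinate is $\frac23$, and let $\mathsf v$ be uniform on these $d$ points. Draw $\xi$ uniformly from $\{\pm1\}^n$, and set
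\[
q_1=\tfrac12\mathsf e+\tfrac12\mu_0,\qquad q_0=\tfrac35\mathsf v+\tfrac25\mu_\xi,\qquad c_1=\tfrac1{400}.
\]
Only $q_0$ depends on $\xi$.

For convex $f$, we have $\mathsf v(f)\le f(\pi)+\frac23\Gamma(f)$, $\mu_\xi(f)\le f(\pi)+\frac18\Gamma(f)$ and $\mu_0(f)\ge f(\pi)$. Hence
\begin{equation}\label{eq:blackwell}
(q_1-q_0)(f)\ge\Gamma(f)/20\ge0.
\end{equation}
So working Blackwell-dominates shirking. Also $(q_1-q_0)(u)\ge\frac1{40}$, so $0$ and $u$ form an oracle with margin $\frac1{400}$. Expanding the definitions gives
\begin{equation}\label{eq:identity}
q_1(f)=5(q_1-q_0)(f)+(3\mathsf v-2\mathsf e)(f)-X_\xi(f).
\end{equation}
The middle term is nonnegative on $\cF_d$ by \eqref{eq:ll}. So any $f$ that induces work costs the principal at least $5c_1-X_\xi(f)$.

\paragraph{A Principal Who Knows $\xi$ Saves $\Omega(h^2)$.}
Let $\phi$ be a smooth bump with $\phi(0)=1$ that vanishes outside the open unit ball. For a small constant $b>0$, Lemma~\ref{lem:class}(ii) shows that
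\[
Q(\sigma)=f_\circ(\sigma)-bh^2\sum_i\xi_i\,\phi\bigl((\sigma-y_i)/h\bigr)
\]
lies in $\cF_d$. It takes values in $(\frac12,\frac23)$, and $\partial_i(Q)=h^2/20+bh^2\xi_i$.

The function $\bar f=\max\{u,Q\}$ also lies in $\cF_d$. It equals $Q$ on $U$, $\frac23$ at each $v_\omega$, and $1$ at each $e_\omega$. Thus $(3\mathsf v-2\mathsf e)(\bar f)=0$, and $(q_1-q_0)(\bar f)\in[\frac1{60},1]$ by \eqref{eq:blackwell}. Choose $\theta\in[c_1,1]$ with $(q_1-q_0)(\theta\bar f)=c_1$. If $\sum_i\xi_i\ge0$, then $X_\xi(\theta\bar f)\ge G:=c_1bh^2$, and \eqref{eq:identity} gives
\[
\OPT\ge q_1(u)-5c_1+G.
\]
In that case a round of work has regret at least $G-X_\xi(f_t)$. A round of shirking has regret at least $(q_1-q_0)(u)-5c_1\ge\frac1{80}$.

\paragraph{No Small Family of Rules Obtains This Saving.}

\begin{lemma}\label{lem:family}
For every finite $\cG\subset\cF_d$ that does not depend on $\xi$, and every $A\ge1$,
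\[
\E_\xi\max_{f\in\cG}|X_\xi(f)|\le Ch^2\Bigl(A^{-1/4}+A\sqrt{\log(2|\cG|)/n}\Bigr).
\]
\end{lemma}

\begin{proof}
The grid is a union of $O(nh)$ lines parallel to $w$. Along each line, $f\in\cF_d$ is convex and $\sqrt d$-Lipschitz, and the segments $[y_i-hw,y_i+hw]$ are disjoint. So the $\partial_i(f)$ on one line are nonnegative and sum to at most $h\sqrt d$. Hence $\sum_i|\partial_i(f)|\le Cnh^2$.

If $f,f'\in\cF_d$ and $\|f-f'\|_\infty\le s$, then $|\partial_i(f-f')|\le2s$. Combining the two bounds, $X_\xi(f-f')$ is sub-Gaussian with variance proxy $C\min\{s^2,sh^2\}/n$.

Take minimal nets of $\cF_d$ at the scales $s_l=2^lAh^2$ for $l\ge0$. Stop at the first $s_l\ge1$, where the net is $\{0\}$. Link each $f\in\cG$ to a nearest point of net $0$, and each point of net $l$ to a nearest point of net $l+1$. By the sub-Gaussian maximal inequality, the links from $\cG$ contribute at most $CAh^2\sqrt{\log(2|\cG|)/n}$. By Lemma~\ref{lem:class}(ii), the links from net $l$ contribute at most
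\[
C\sqrt{s_lh^2\,s_l^{-(d-1)/2}/n}\le C'h^2(2^lA)^{(3-d)/4}.
\]
Since $d\ge4$, these terms sum to $O(h^2A^{-1/4})$.
\end{proof}

Take $A$ to be a large constant. Then there is a constant $c'>0$ such that $\log(2|\cG|)\le c'n$ implies $\E_\xi\max_{f\in\cG}|X_\xi(f)|\le G/8$.

\paragraph{Learning $\xi$ Requires Many Rounds of Shirking.}
Set $h=(T\log T)^{-1/(d+1)}$. Condition on the policy's random seed and on an i.i.d.\ sequence of report--state pairs for the rounds of work. Both are independent of $\xi$. The history before any given round, including the actions, is then determined by the times, reports and states of the earlier rounds of shirking. These reports lie in a fixed set of size $3n+d$.

Let $\cG$ be the set of contracts that the policy would post after some history with at most $m$ rounds of shirking. It does not depend on $\xi$, and
\[
|\cG|\le T\bigl(1+Td(3n+d)\bigr)^m.
\]
For large $T$, we can therefore take $m=\Theta(n/\log T)$ with $\log(2|\cG|)\le c'n$.

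By Markov's inequality, $\max_{f\in\cG}X_\xi(f)\le G/2$ with probability at least $\frac34$. So with probability at least $\frac14$, this holds together with $\sum_i\xi_i\ge0$. On this event there are two cases. If the agent shirks more than $m$ times, the regret is at least $m/80$. Otherwise every posted contract lies in $\cG$, and every round has regret at least $\min\{G/2,1/80\}$.

The regret of a round is never negative. Averaging over $\xi$, some instance has
\[
\Reg(T)=\Omega\Bigl(\min\Bigl\{\frac{h^{-(d-1)}}{\log T},\ Th^2\Bigr\}\Bigr)=\Omega\bigl(T^{(d-1)/(d+1)}(\log T)^{-2/(d+1)}\bigr).
\]
This completes the proof. \qed

\end{document}
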